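\documentclass[sigconf,nonacm]{acmart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylem}[mydef]{Lemma}
\newtheorem{myexa}[mydef]{Example}

\begin{document}
\title{Block SOS Decomposition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a polynomial is a sum of squares (SOS) can be decided by a semi-definite program, and this program can sometimes be cut into smaller blocks by inspecting only the support of the polynomial. Li and Xia called such polynomials {\em block SOS decomposable} and proved that they form a set of measure zero among the SOS polynomials of degree at most $2k$. Their proof uses Gram matrices, the closedness of a cone, a limiting argument, convex hulls and lattice paths. We give a proof that needs none of these. It tests the blocks on the single polynomial $(1+x_1+\cdots+x_n)^{2k}$, whose SOS decompositions are found by division with remainder. The proof remains valid when the blocks are allowed to overlap.
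\end{abstract}
\maketitle

\section{Introduction}

An SOS decomposition of a real polynomial $f$ is an identity $f=\sum_{j=1}^s q_j^2$ with real polynomials $q_j$. The study of such identities goes back to Hilbert \cite{hilbert}. Today they are usually computed by semi-definite programming (SDP), through the Gram matrix method \cite{clr}. Since the matrices grow quickly, one tries to break them into diagonal blocks before calling a solver. The split polynomials of Dai and Xia \cite{daixia} and the minimal coordinate projections of Permenter and Parrilo \cite{pp} serve this purpose.

Li and Xia \cite{lixia} asked how often a reduction of this kind is available. They introduced {\em block SOS decomposable polynomials} to describe the reductions that depend on the support alone. Their main theorem says that these polynomials have measure zero among the SOS polynomials of degree at most $2k$. Almost every polynomial of degree at most $2k$ has full support, so the real task is to show that the full support admits no such reduction. In \cite{lixia} this rests on six lemmas and a closedness theorem.

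In this paper, we show that one polynomial settles the matter. Put $\ell=1+x_1+\cdots+x_n$. The polynomial $\ell^{2k}$ has full support, and in any SOS decomposition of it each $q_j$ is a constant multiple of $\ell^k$. But $\ell^k$ involves every monomial of degree at most $k$. Hence one block must hold all these monomials, and nothing has been reduced.

Section \ref{sec:block} recalls the definitions and discusses earlier work. Section \ref{sec:trivial} determines the SOS decompositions of $\ell^{2k}$ (Lemma \ref{lem:power}). Section \ref{sec:few} deduces that the full support is not block SOS decomposable (Theorem \ref{thm:full}) and obtains the theorem of Li and Xia (Theorem \ref{thm:zero}). Section \ref{sec:conclusion} concludes.

\section{Block SOS Decomposition}\label{sec:block}

\subsection{Notations}

We keep the notation of \cite{lixia}. Fix $n\geq1$, and write $\bar{x}=(x_1,\ldots,x_n)$ and $\mathbb{N}=\{0,1,2,\ldots\}$. The support $S(f)\subseteq\mathbb{N}^n$ of $f\in\mathbb{R}[\bar{x}]$ consists of the exponents of the monomials occurring in $f$. For $k\in\mathbb{N}$ and $Q\subseteq\mathbb{N}^n$, put
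\begin{align*}
\Lambda(k)&:=\{a\in\mathbb{N}^n\mid a_1+\cdots+a_n\leq k\},\\
\mathbb{R}[\bar{x}]_Q&:=\{f\in\mathbb{R}[\bar{x}]\mid S(f)\subseteq Q\},\\
\mathbb{R}[\bar{x}]_k&:=\mathbb{R}[\bar{x}]_{\Lambda(k)}.
\end{align*}
For $A\subseteq\mathbb{R}[\bar{x}]$, we write $\sum A^2$ for the set of finite sums of squares of elements of $A$. Measure on $\mathbb{R}[\bar{x}]_{2k}$ means Lebesgue measure on the coefficients.

Throughout, $\ell:=1+x_1+\cdots+x_n$. By the multinomial theorem,
\begin{equation}\label{eq:support}
S(\ell^d)=\Lambda(d)\qquad\text{for all } d\in\mathbb{N}.
\end{equation}

\subsection{Main concept}

\begin{mydef}[\cite{daixia}]
A set $Q\subseteq\mathbb{N}^n$ is an {\em SOS support} of $f\in\mathbb{R}[\bar{x}]$, written $\operatorname{SOSS}(f,Q)$, if either $f$ is not SOS or $f\in\sum\mathbb{R}[\bar{x}]_Q^2$.
\end{mydef}

\begin{mydef}[Definition 2 of \cite{lixia}]\label{def:block}
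Let $T,Q_1,\ldots,Q_m$ be subsets of $\mathbb{N}^n$. The family $\{Q_i\}_{i=1}^m$ is a {\em block SOS support} of $T$ if
\begin{enumerate}
\item[(a)] every SOS polynomial $f$ with $S(f)=T$ belongs to $\sum_{i=1}^m\sum\mathbb{R}[\bar{x}]_{Q_i}^2$, and
\item[(b)] the blocks $Q_i$ are pairwise disjoint.
\end{enumerate}
It is {\em proper} if, for every $i$, the block $Q_i$ is nonempty and $\operatorname{SOSS}(f,Q_i)$ fails for some $f$ with $S(f)=T$.

The set $T$ is {\em block SOS decomposable} if it has a proper block SOS support. A polynomial is {\em block SOS decomposable} if its support is.
\end{mydef}

\subsection{Related work}

Theorems \ref{thm:full} and \ref{thm:zero} below are Theorems 21 and 22 of \cite{lixia}, and the proof given there is the only earlier one we know. It tests the blocks on the squares $(\bar{x}^a+\bar{x}^b)^2$ with $a,b$ adjacent lattice points. In general these squares do not have full support, so condition (a) does not apply to them directly. Li and Xia therefore prove, by Gram matrices and compactness, that $\sum_{i=1}^m\sum\mathbb{R}[\bar{x}]_{Q_i}^2$ is closed (their Lemmas 14--16 and Theorem 17), and pass to smaller supports by taking limits (Lemma 20). They then find the decompositions of the binomial squares by means of convex hulls (Lemmas 18 and 19). Finally, a lattice path and condition (b) give a pair $a,b$ lying in no common block. Testing on $\ell^{2k}$ removes all these steps, because condition (a) applies to it as it stands and it ties all of $\Lambda(k)$ together at once. The short passage from Theorem \ref{thm:full} to Theorem \ref{thm:zero} is theirs, and we keep it.

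The two lemmas we use are known. Lemma \ref{lem:degree} is the usual degree bound, a special case of \cite[Theorem 1]{reznick}. Lemma \ref{lem:power} is an instance of the classical fact that the square of a product of real linear forms has only trivial SOS decompositions. Goel and Reznick \cite[Proposition 1.3 and Corollary 1.4]{gr} record this fact and use it to exhibit SOS forms that are not sums of squares of forms with few terms. Their binary examples include the homogenization of $\ell^{2k}$ for $n=1$. Theirs is the closest earlier argument to ours, although they do not consider block SOS supports. Our contribution is the observation that the theorem of Li and Xia follows directly from this one instance. We prove both lemmas in full, so no cited result is used below.

\section{SOS Decompositions of \texorpdfstring{$\ell^{2k}$}{the Test Polynomial} Are Trivial}\label{sec:trivial}

Both lemmas rest on the fact that a sum of squares of real polynomials is zero only if every summand is zero, as one sees by evaluating at real points.

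\begin{mylem}\label{lem:degree}
If $f=\sum_{j=1}^s q_j^2\in\mathbb{R}[\bar{x}]_{2k}$ with $q_j\in\mathbb{R}[\bar{x}]$, then every $q_j$ lies in $\mathbb{R}[\bar{x}]_k$.
\end{mylem}
\begin{proof}
Suppose the largest degree $d$ of the $q_j$ exceeds $k$, and let $h_j$ be the homogeneous part of degree $d$ of $q_j$. Then the part of degree $2d$ of $f$ is $\sum_j h_j^2\neq0$, a contradiction.
\end{proof}

\begin{mylem}\label{lem:power}
If $\ell^{2k}=\sum_{j=1}^s q_j^2$ with $q_j\in\mathbb{R}[\bar{x}]$, then every $q_j$ is a constant multiple of $\ell^k$.
\end{mylem}
\begin{proof}
We use induction on $k$. The case $k=0$ follows from Lemma \ref{lem:degree}. For $k\geq1$, divide $q_j$ by $\ell$, which is monic of degree one in $x_1$:
\[
q_j=\ell p_j+r_j,\qquad\text{where $r_j$ does not involve $x_1$.}
\]
Substituting $x_1=-1-x_2-\cdots-x_n$ in $\ell^{2k}=\sum_j q_j^2$ gives $0=\sum_j r_j^2$. So every $r_j$ is zero, and $\ell^{2k-2}=\sum_j p_j^2$. By induction each $p_j$ is a constant multiple of $\ell^{k-1}$, and $q_j=\ell p_j$ is as claimed.
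\end{proof}

\section{Block SOS Decomposable Polynomials Are Few}\label{sec:few}

\begin{mythm}\label{thm:full}
Let $k\in\mathbb{N}$. Every block SOS support of $\Lambda(2k)$ has a block containing $\Lambda(k)$. Consequently, $\Lambda(2k)$ is not block SOS decomposable.
\end{mythm}
\begin{proof}
Let $\{Q_i\}_{i=1}^m$ be a block SOS support of $\Lambda(2k)$. By \eqref{eq:support}, the square $\ell^{2k}$ has support $\Lambda(2k)$. So condition (a) gives $\ell^{2k}=\sum_j q_j^2$, where each $S(q_j)$ lies in some block. Choose $j$ with $q_j\neq0$ and $i$ with $S(q_j)\subseteq Q_i$. By Lemma \ref{lem:power} and \eqref{eq:support},
\[
\Lambda(k)=S(\ell^k)=S(q_j)\subseteq Q_i.
\]
Lemma \ref{lem:degree} now shows that $\operatorname{SOSS}(f,Q_i)$ holds for every $f\in\mathbb{R}[\bar{x}]_{2k}$. Hence $\{Q_i\}_{i=1}^m$ is not proper.
\end{proof}

\begin{mythm}\label{thm:zero}
Let $k\in\mathbb{N}$. The block SOS decomposable polynomials in $\mathbb{R}[\bar{x}]_{2k}$ form a null set, whereas $\sum\mathbb{R}[\bar{x}]_k^2$ has positive measure in $\mathbb{R}[\bar{x}]_{2k}$. Thus they have measure zero in $\sum\mathbb{R}[\bar{x}]_k^2$.
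\end{mythm}
\begin{proof}
By Theorem \ref{thm:full}, a block SOS decomposable $f\in\mathbb{R}[\bar{x}]_{2k}$ has $S(f)\neq\Lambda(2k)$. So it lies in one of the finitely many coordinate hyperplanes of $\mathbb{R}[\bar{x}]_{2k}$, and their union is a null set.

Every monomial of degree at most $2k$ is a product $uv$ of monomials of degree at most $k$, and $4uv=(u+v)^2-(u-v)^2$. Hence the convex cone $\sum\mathbb{R}[\bar{x}]_k^2$ spans $\mathbb{R}[\bar{x}]_{2k}$. It therefore contains a basis, and also the simplex whose vertices are $0$ and that basis. This simplex has positive measure.
\end{proof}

The proof is now complete. It never used condition (b), so both theorems stay true if that condition is deleted from Definition \ref{def:block}. The following example shows that the binomial squares used in \cite{lixia} do not suffice for this stronger statement.

\begin{myexa}
Let $n=1$, $k=2$, $Q_1=\{0,1\}$ and $Q_2=\{1,2\}$. The cone $\sum\mathbb{R}[x]_{Q_1}^2+\sum\mathbb{R}[x]_{Q_2}^2$ contains both $(1+x)^2$ and $(x+x^2)^2$. By Lemma \ref{lem:power}, it does not contain $(1+x)^4$. So condition (a) fails for $T=\Lambda(4)$.
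\end{myexa}

\section{Conclusion}\label{sec:conclusion}

We have reproved, for all $n$ and $k$, the theorem of Li and Xia that block SOS decomposable polynomials have measure zero among SOS polynomials. Blocks chosen from the full support alone must in particular serve for $(1+x_1+\cdots+x_n)^{2k}$, and this already forces one of them to contain $\Lambda(k)$. Conversely, by Lemma \ref{lem:degree}, such a block serves for every SOS polynomial of degree at most $2k$. So a family of blocks, disjoint or not, represents all of $\sum\mathbb{R}[\bar{x}]_k^2$ exactly when it represents this one polynomial.

\begin{thebibliography}{9}

\bibitem{clr}
M.~D. Choi, T.~Y. Lam, and B.~Reznick. 1995.
Sums of squares of real polynomials.
In {\em Proceedings of Symposia in Pure Mathematics}, Vol.~58, Part 2. American Mathematical Society, 103--126.

\bibitem{daixia}
L.~Dai and B.~Xia. 2015.
Smaller SDP for SOS decomposition.
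{\em Journal of Global Optimization} 63, 2, 343--361.

\bibitem{gr}
C.~Goel and B.~Reznick. 2024.
Sums of squares of $k$-term forms.
arXiv:2403.08697.

\bibitem{hilbert}
D.~Hilbert. 1888.
\"Uber die Darstellung definiter Formen als Summe von Formenquadraten.
{\em Mathematische Annalen} 32, 342--350.

\bibitem{lixia}
H.~Li and B.~Xia. 2018.
Block SOS decomposition.
arXiv:1801.07954.

\bibitem{pp}
F.~Permenter and P.~A. Parrilo. 2015.
Finding sparse, equivalent SDPs using minimal coordinate projections.
In {\em 54th IEEE Conference on Decision and Control}. IEEE, 7274--7279.

\bibitem{reznick}
B.~Reznick. 1978.
Extremal PSD forms with few terms.
{\em Duke Mathematical Journal} 45, 2, 363--374.

\end{thebibliography}

\end{document}
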